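# Recognizable errors of conditional prediction intervals for linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear regression with a known noise density, McCullagh et al. constructed prediction intervals whose error probability is $\epsilon$ given the invariant events of the training set. We ask whether some other event, observable in the training set, can raise the error probability by a fixed margin for all parameter values at once. For centred Gaussian noise this never happens. For every other positive density satisfying mild smoothness and tail conditions, there are designs with $N$ examples and $K\le N/2$ attributes, and events of positive but small probability, on which the error probability tends to 1 uniformly in the parameters as soon as $K/N^{2/3}\to\infty$. The exponent $2/3$ is optimal: for Laplace noise the margin tends to 0 over all designs and events when $K=o(N^{2/3})$. For Student noise on 4 degrees of freedom, the error probability can be brought arbitrarily close to 1 already with $K=7$ and $N=23$.

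## 1. Introduction

A prediction interval is hard to defend if we can tell from the training set that it is going to be wrong. This is Fisher's objection of recognizable subsets [10]. In Buehler's formalization [7], an observable event $A$ is a *negatively biased relevant subset* if, for some $\delta>0$, the conditional probability of error given $A$ is at least $\epsilon+\delta$ under every distribution in the model. Here $\epsilon$ is the nominal significance level.

McCullagh, Vovk, Nouretdinov, Devetyarov, and Gammerman [15] consider linear regression with a known noise density. Their symmetric pivotal interval predictor (SPIP) has error probability exactly $\epsilon$ given the σ-algebra $\mathcal K_N$ of invariant events, which is meant to capture what is relevant in the data. They recommend Laplace or Student noise as the cautious choice. They also show that validity given the whole training set is impossible. In that argument, however, the unfavourable parameter value depends on the training set, so no particular prediction is shown to be bad. The question remains whether $\mathcal K_N$-validity can be strengthened to the absence of negatively biased relevant subsets.

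Let $\bar\epsilon(N,K)$ be the supremum of $\inf_{\beta,\sigma}P_{\beta,\sigma}(\mathrm{err}\mid A)$ for the SPIP, taken over all designs with $N$ examples and $K$ attributes and all events $A$ determined by the training set. The noise density is always correctly specified. In Sections 3 and 4 we prove the following, for each fixed $\epsilon\in(0,1)$.

| Noise | Result |
|---|---|
| Centred Gaussian | $\bar\epsilon(N,K)=\epsilon$ |
| Any other regular density (Section 2) | $\bar\epsilon(N,K)\to1$ if $K/N^{2/3}\to\infty$ and $K\le N/2$ |
| Laplace | $\bar\epsilon(N,K)\to\epsilon$ if $K/N^{2/3}\to0$ |
| Positive and log-concave | $\bar\epsilon(N,K)\to\epsilon$ if $K/N^{1/2}\to0$ |
| Student, $d\ge1$ degrees of freedom | $\bar\epsilon(N,K)=1$ if $K>d+2$ and $N-K>3(d+1)$ |

Both lower bounds remain true when the intervals are widened by any fixed factor.

The closest earlier work concerns Gaussian samples. Student's interval has relevant subsets on which it overcovers [8, 6]. Their complements undercover, but by a margin that vanishes as the mean grows; see also [16]. Robinson [18] proved that Student's interval has no negatively biased relevant subsets, and the first row of the table extends his theorem to prediction in regression. Weaker positive results for general invariant procedures are in [4, 19], and intervals for the Gaussian variance are studied in [14]. To our knowledge, the characterization of Gaussian noise given by the first two rows is new, as are the bounds on the dimension. Work on training-conditional coverage, such as [1, 2], allows the set of bad training sets to depend on the true distribution and so addresses a different question.

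Our examples use an idea that goes back to Stein [20] and to [8]: labels close to zero suggest that the noise is small, whatever their means. An equivariant predictor cannot use this information. With centred Gaussian noise this does not hurt coverage, since a smaller scale leaves the centre of the predictive distribution in place. With any other regular noise the centre can move.

## 2. Tilted posterior distributions

The model is
$$y_i=\beta'\mathbf x_i+\sigma\xi_i,\qquad i=1,\dots,N+1,$$
where $(\beta,\sigma)\in\mathbb R^K\times(0,\infty)$ and the $\xi_i$ are IID copies of a random variable $\xi$ with a known positive density $p$. A *design* consists of an $N\times K$ matrix $\mathbf X$ of rank $K$, with rows $\mathbf x_i'$, and a test instance $\mathbf x:=\mathbf x_{N+1}$. As in [15], an intercept is not required, and $\nu:=N-K\ge2$. Probabilities and expectations without a subscript refer to $(\beta,\sigma)=(0,1)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

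Set $p_\lambda(y):=e^{-\lambda}p(e^{-\lambda}y)$. We call $p$ *regular* if

- (R1) $p$ is positive and absolutely continuous, and $\int|p'|<\infty$;
- (R2) $p(y)\le C(1+|y|)^{-1-\gamma}$ for some $\gamma\in(0,1]$;
- (R3) $\int p\log(p/p_\lambda)=O(\lambda^2)$ as $\lambda\to0$.

The Gaussian, Laplace, logistic, and Student densities are regular.

An interval predictor $\Gamma$ maps the training labels $\mathbf y\in\mathbb R^N$ to an interval, and err is the event $y_{N+1}\notin\Gamma(\mathbf y)$. The *recognizable error* of $\Gamma$ is
$$\operatorname{rec}(\Gamma):=\sup_A\ \inf_{\beta,\sigma}P_{\beta,\sigma}(\mathrm{err}\mid \mathbf y\in A),$$
where $A$ ranges over Borel sets of positive Lebesgue measure. The predictor is *equivariant* if $\Gamma(\mathbf X\alpha+t\mathbf y)=\alpha'\mathbf x+t\Gamma(\mathbf y)$ for all $\alpha\in\mathbb R^K$ and $t>0$.

Let $\tilde\beta$ be the least squares estimate, let $\tilde\sigma:=\|\mathbf y-\mathbf X\tilde\beta\|/\sqrt N$, and let $\mathbf z:=(\mathbf y-\mathbf X\tilde\beta)/\tilde\sigma$ be the configuration, which generates $\mathcal K_N$. Write $B,\Sigma,Z$ for these statistics computed from $\xi_1,\dots,\xi_N$. By Lemma 3 of [15], the density of $(B,\Sigma)$ at $(b,s)$ given $Z=\mathbf z$ is proportional to
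$$s^{\nu-1}\prod_{i=1}^Np(b'\mathbf x_i+sz_i).\tag{1}$$

For $a\ge0$, define the *tilted posterior*
$$\Pi_a(d\beta,d\sigma\mid\mathbf y)\propto\sigma^{-N-1-a}\prod_{i=1}^Np\Big(\frac{y_i-\beta'\mathbf x_i}{\sigma}\Big)\,d\beta\,d\sigma$$
whenever it is proper. Let $Q_a$ be the distribution of $\beta'\mathbf x+\sigma\xi$ when $(\beta,\sigma)\sim\Pi_a$ is independent of $\xi$. Set $e_a(\mathbf y):=1-Q_a(\Gamma(\mathbf y))$. The following lemma is classical (cf. [12]).

**Lemma 1.** *For almost every $\mathbf y$, the posterior $\Pi_0$ is proper, and under it $(b,s):=((\tilde\beta-\beta)/\sigma,\ \tilde\sigma/\sigma)$ has density proportional to (1). If $\Gamma$ is equivariant and $\Pi_a$ is proper, then*
$$e_a(\mathbf y)=\frac{\mathbb E(\Sigma^a\mathbb I_{\rm err}\mid Z=\mathbf z)}{\mathbb E(\Sigma^a\mid Z=\mathbf z)}.\tag{2}$$

*Proof.* We have $(y_i-\beta'\mathbf x_i)/\sigma=b'\mathbf x_i+sz_i$ and $d\beta\,d\sigma/\sigma=\sigma^K\,db\,ds/s$, which gives the first claim. By equivariance, $\beta'\mathbf x+\sigma\xi\notin\Gamma(\mathbf y)$ if and only if $(\xi-b'\mathbf x)/s\notin\Gamma(\mathbf z)$. Similarly, err is the event $(\xi_{N+1}-B'\mathbf x)/\Sigma\notin\Gamma(Z)$. Finally, $\Pi_a$ is $\Pi_0$ reweighted by $s^a$. □

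In particular, the SPIP is the interval between the $\epsilon/2$ and $1-\epsilon/2$ quantiles of $Q_0$. Since $Q_0$ has a positive density, these endpoints depend continuously on $\Pi_0$ in total variation.

For $\kappa\ge1$, let $\Gamma_\kappa$ be the SPIP stretched by the factor $\kappa$ about its midpoint. Let $\bar\epsilon_\kappa(N,K)$ be the supremum of $\operatorname{rec}(\Gamma_\kappa)$ over all designs, so that $\bar\epsilon=\bar\epsilon_1$. Taking $A=\mathbb R^N$ shows that $\bar\epsilon\ge\epsilon$.

## 3. Upper bounds

To exclude relevant subsets we follow the standard approach, used in [18], of approximating the procedure by one based on a proper prior. The approximation leaves a tilt of degree at most $K$. For $t\ge0$, set
$$w_t(s):=\Big(\frac{s}{1+ts}\Big)^K.$$
This function is nondecreasing in $s$, and $w_t(s)/s^K$ is nonincreasing.

**Lemma 2.** *If $p$ is positive and log-concave and $\Gamma$ is equivariant, then*
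$$\operatorname{rec}(\Gamma)\le\operatorname*{ess\,sup}_{\mathbf z}\ \sup_{t\ge0}\ \frac{\mathbb E(w_t(\Sigma)\mathbb I_{\rm err}\mid Z=\mathbf z)}{\mathbb E(w_t(\Sigma)\mid Z=\mathbf z)}.\tag{3}$$

*Proof.* Let $\pi$ be a proper prior, and let $e_\pi(\mathbf y)$ be the posterior probability of error. Integrating $P_{\beta,\sigma}(A\cap\mathrm{err})$ and $P_{\beta,\sigma}(A)$ with respect to $\pi$ gives
$$\operatorname{rec}(\Gamma)\le\operatorname*{ess\,sup}_{\mathbf y}e_\pi(\mathbf y).\tag{4}$$
For $\eta\in(0,1)$, take the prior density
$$\pi(\beta,\sigma)\propto\sigma^{-1}R^{-K}e^{-\eta|\log R|-\eta|\log\sigma|},\qquad R:=\|\beta\|+\sigma/\eta.$$
It is proper because, in polar coordinates,
$$\int R^{-K}e^{-\eta|\log R|}\,d\beta\le C\int_0^\infty R^{-1}e^{-\eta|\log R|}\,dR<\infty$$
uniformly in $\sigma$.

Fix $\mathbf y$ and use the variables $(b,s)$ of Lemma 1. Put $R_1:=\|\tilde\beta\|+\sigma/\eta$ and $R_0:=\|\tilde\beta\|+\tilde\sigma/\eta$. Since $|R-R_1|\le\sigma\|b\|$ and $R,R_1\ge\sigma/\eta$, we have $|\log(R/R_1)|\le\eta\|b\|$. Also $|\log(R_1/R_0)|\le|\log s|$, and $R_1^{-K}$ is proportional to $w_t(s)$ with $t:=\eta\|\tilde\beta\|/\tilde\sigma$. The posterior density of $(b,s)$ is therefore proportional to (1) multiplied by
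$$\frac{w_t(s)}{w_t(1)}\,e^{\zeta(b,s)},\qquad|\zeta(b,s)|\le\eta\big((K+1)\|b\|+2|\log s|\big).$$

The ratio $w_t(s)/w_t(1)$ lies between $1$ and $s^K$. A log-concave density has exponential tails, and $\mathbf z$ has norm $\sqrt N$ and is orthogonal to the columns of $\mathbf X$. Hence (1) is at most $Cs^{\nu-1}e^{-c(\|b\|+s)}$, uniformly in $\mathbf z$. It is also bounded away from zero on $\{\|b\|\le1,\ 1\le s\le2\}$, uniformly in $\mathbf z$.

By dominated convergence, removing the factor $e^\zeta$ changes the posterior in total variation by an amount that tends to 0 as $\eta\to0$, uniformly in $\mathbf y$. Now (3) follows from (4). □

We will use two published results on log-concavity. Prékopa's theorem [17] says that marginals of log-concave functions are log-concave. Borell's inequality [5] implies that, if $h$ is log-concave and integrable on $(0,\infty)$, the sequence
$$\frac1{(j-1)!}\int_0^\infty s^{j-1}h(s)\,ds,\qquad j=1,2,\dots,$$
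is log-concave. Bobkov and Madiman [3] use this inequality in a similar way to prove concentration.

**Theorem 1.** *(a) If $p$ is a centred Gaussian density, then $\bar\epsilon(N,K)=\epsilon$.*

*(b) If $p$ is positive and log-concave, then*
$$\bar\epsilon(N,K)\le\epsilon+\sqrt{\epsilon(1-\epsilon)(e^v-1)},\qquad v=\frac{K^2}{N-K}.$$

*(c) If $p(y)=e^{-|y|}/2$, the same bound holds with*
$$v=\frac{K^2(K+1)}{(N-K)(N+1)}.$$

*Proof.* (a) Here $B$, $\Sigma$, and $Z$ are independent, and the SPIP is $\tilde\beta'\mathbf x\pm q\tilde\sigma$ for a constant $q$. The probability of error given $\Sigma=s$ and $Z$ is $\mathbb P(|\xi_{N+1}-B'\mathbf x|>qs)$, which is nonincreasing in $s$. It is therefore nonpositively correlated with $w_t(\Sigma)$, and the ratio in (3) is at most $\epsilon$.

(b) All expectations below are conditional on $Z=\mathbf z$, so that $\mathbb E\,\mathbb I_{\rm err}=\epsilon$. Let $T$ be a positive random variable with $\mathbb ET^{2K}<\infty$. Let $w>0$ be nondecreasing, with $w(s)/s^K$ nonincreasing. Put $W_1:=w(T)/\mathbb Ew(T)$ and $W_2:=T^K/\mathbb ET^K$.

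As a function of $T$, the difference $W_2-W_1$ changes sign at most once, from negative to positive. It has mean zero, and $W_1+W_2$ is nondecreasing in $T$. Hence $\mathbb E\big((W_2-W_1)(W_1+W_2)\big)\ge0$, that is, $\mathbb EW_1^2\le\mathbb EW_2^2$. The Cauchy–Schwarz inequality now gives
$$\mathbb E(W_1\mathbb I_{\rm err})\le\epsilon+\sqrt{\epsilon(1-\epsilon)\Big(\frac{\mathbb ET^{2K}}{(\mathbb ET^K)^2}-1\Big)}.\tag{5}$$

By (1) and Prékopa's theorem, $\Sigma$ has density $s^{\nu-1}h(s)$ with $h$ log-concave. By Borell's inequality,
$$\frac{\mathbb E\Sigma^{2K}}{(\mathbb E\Sigma^K)^2}\le\frac{(\nu-1)!\,(\nu+2K-1)!}{((\nu+K-1)!)^2}=\prod_{j=0}^{K-1}\Big(1+\frac K{\nu+j}\Big)\le e^{K^2/\nu}.\tag{6}$$
It remains to apply (3), and (5) with $T=\Sigma$ and $w=w_t$.

(c) The variable $\rho:=|\xi_1|+\dots+|\xi_{N+1}|$ has the gamma distribution with shape $N+1$ and is independent of the direction $(\xi_1,\dots,\xi_{N+1})/\rho$. The configuration $Z$, the event err, and $T:=\Sigma/\rho$ depend only on this direction. In (3) we may therefore replace $w_t(\Sigma)$ by $w(T)$, where $w(s):=\mathbb Ew_t(\rho s)$. The function $w$ has the monotonicity properties required for (5).

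By independence, $\mathbb E\Sigma^j=\mathbb E\rho^j\,\mathbb ET^j$. Together with (6), this gives
$$\frac{\mathbb ET^{2K}}{(\mathbb ET^K)^2}\le\prod_{j=0}^{K-1}\frac{1+K/(\nu+j)}{1+K/(N+1+j)}\le\exp\sum_{j=0}^{K-1}\Big(\frac K{\nu+j}-\frac K{N+1+j}\Big).$$
Each summand is at most $K(K+1)/(\nu(N+1))$. □

## 4. Lower bounds

We start from a design that we call the *core* and add $J$ *singletons*. A singleton consists of a new attribute and one new training instance, equal to the corresponding basis vector. The new attribute is zero for all other instances, including the test instance.

Integrating out the coefficient of a singleton contributes the factor $\int\sigma^{-1}p((y-\beta)/\sigma)\,d\beta=1$. So the SPIP for the extended design coincides with the SPIP for the core. The next lemma shows that the singletons, although ignored by the predictor, can be used to impose a tilt of any degree below $J$.

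**Lemma 3.** *Let $p$ satisfy (R2), let $0<a<J$, and let $q>0$. Suppose that, for the core design and the predictor $\Gamma_\kappa$, there is a set of label vectors of positive Lebesgue measure on which $\Pi_0$ and $\Pi_{2a}$ are proper and $e_a\ge q$. Then $\operatorname{rec}(\Gamma_\kappa)\ge q$ for the design extended by $J$ singletons.*

*Proof.* In this proof $\tilde\sigma$, $\Sigma$, and $Z$ refer to the core. The stated conditions depend only on the configuration. Choose a set $S$ of configurations, of positive probability, on which they hold and $\mathbb E(\Sigma^{2a}\mid Z)$ is bounded. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on $Z\in S$, and put $V:=\Sigma^a$. Then $\mathbb E'V^2<\infty$, and (2) gives $\mathbb E'(V\mathbb I_{\rm err})\ge q\,\mathbb E'V$.

Fix $0<\delta<\min(1,q\,\mathbb E'V)$. Lemma 5 in Appendix A provides a function $\tau$ of $Z$ and a number $t_0>0$ such that
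$$\begin{aligned}\mathbb P'(\tau\le tV)&\le t\,(\mathbb E'V+\delta)&&\text{for all }t>0,\\ \mathbb P'(\tau\le tV,\ \mathrm{err})&\ge t\,(q\,\mathbb E'V-\delta)&&\text{for }0<t\le t_0.\end{aligned}\tag{7}$$
Let $y_1^*,\dots,y_J^*$ be the labels of the singletons, and put $\alpha:=a/J<1$. For $\eta>0$, define the observable event
$$A:=\Big\{\mathbf z\in S,\quad\tau(\mathbf z)\le\eta\,\tilde\sigma^a\prod_{j=1}^J|y_j^*|^{-\alpha}\Big\}.$$

Under $P_{\beta,\sigma}$, the right-hand side of the inequality defining $A$ equals $\eta HV$, where
$$H:=\prod_{j=1}^J|\mu_j+\xi_j^*|^{-\alpha}.$$
Here $\xi_j^*$ is the noise of the $j$th singleton and $\mu_j$ is its coefficient divided by $\sigma$. The variable $H$ is independent of the core and of the test label, and it is integrable because $p$ is bounded. Conditioning on $H$ and using (7), we obtain
$$P_{\beta,\sigma}(\mathrm{err}\mid A)\ge\frac{\mathbb E(H\,\mathbb I_{\{H\le t_0/\eta\}})}{\mathbb EH}\cdot\frac{q\,\mathbb E'V-\delta}{\mathbb E'V+\delta}.\tag{8}$$
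The second line of (7) also shows that $A$ has positive probability.

We claim that the first factor in (8) tends to 1 as $\eta\to0$, uniformly in $\mu_1,\dots,\mu_J$. After reweighting by $H$, the variable $\mu_j+\xi_j^*$ has density
$$|y|^{-\alpha}p(y-\mu_j)\big/\mathbb E|\mu_j+\xi|^{-\alpha}.$$
The denominator is at least $\mathbb P(|\xi|\le1)(1+|\mu_j|)^{-\alpha}$. For $|y|\le1$, condition (R2) gives $p(y-\mu_j)\le C(1+|\mu_j|)^{-1}$. So the density is at most $C|y|^{-\alpha}$ on $[-1,1]$, with $C$ independent of $\mu_j$.

If $H>u^{-a}$, then $|\mu_j+\xi_j^*|<u$ for some $j$. For $u\le1$ this has reweighted probability at most $CJu^{1-\alpha}$, which proves the claim. Let $\eta\to0$ and then $\delta\to0$ in (8). □

### Student noise

With heavy tails, a tilt of bounded degree can move the posterior to a pair of nearly equal outliers.

**Theorem 2.** *Let $p(y)\propto(1+y^2)^{-(d+1)/2}$ with $d\ge1$. If $K>d+2$ and $N-K>3(d+1)$, there is a design for which $\operatorname{rec}(\Gamma_\kappa)=1$ for all $\epsilon\in(0,1)$ and $\kappa\ge1$. Its test instance is one of its training instances.*

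*Proof.* Put $D:=d+1$ and omit the normalizing constant, so that $p(y)\le\min(1,|y|^{-D})$. The core has one attribute. Five training instances and the test instance are equal to 1, and $\nu-4$ training instances are equal to 0. We add $J=K-1$ singletons and take $a=D<J$.

Let $k$ be the least integer with $(k+3)D>\nu$. Then $1\le k\le\nu/2-2\le\nu-4$, and $\ell:=(k+3)D-\nu\in(0,D]$. Let $\mathbf y^0$ assign the labels $-1,0,1,M,M$ to the five instances, where $M\ge4$. It assigns the label 1 to $k$ of the zero instances and the label 0 to the rest. For core labels $\mathbf y$, the density of $\Pi_0$ is proportional to
$$f_{\mathbf y}(\beta,\sigma):=\sigma^{-\nu-2}\prod_ip\big((y_i-\beta x_i)/\sigma\big).$$

*The interval misses the pair.* As $M\to\infty$, the function $M^{2D}f_{\mathbf y^0}$ converges pointwise to
$$f_\infty(\beta,\sigma):=\sigma^{2D-\nu-2}\,p(1/\sigma)^k\prod_{u\in\{-1,0,1\}}p\big((u-\beta)/\sigma\big),$$
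and it is at most $4^Df_\infty$ on $\{\beta\le M/2\}$. At least two of the three numbers $|u-\beta|$ are at least $1/2$. The factor corresponding to the smallest of them has integral at most $C\sigma$ over $\beta$. Thus
$$\int f_\infty\,d\beta\le C\sigma^{2D-\nu-1}\min(1,\sigma)^{(k+2)D},$$
which is integrable in $\sigma$. The integral of $M^{2D}f_{\mathbf y^0}$ over $\{\beta>M/2\}$ is at most
$$CM^{-D}\int_0^\infty\sigma^{3D-\nu-1}\min(1,\sigma)^{kD}\,d\sigma,$$
which tends to 0 because $3D<\nu<(k+3)D$. Hence $\Pi_0$ converges in total variation, and $\Gamma_\kappa(\mathbf y^0)$ stays bounded. Fix $M$ such that $\Gamma_\kappa(\mathbf y^0)$ lies to the left of $M-2$.

For $\mathbf y$ near $\mathbf y^0$ and any $\beta$, at least three of the five residuals $|y_i-\beta|$ exceed $1/4$. Therefore
$$\int f_{\mathbf y}\,d\beta\le C\sigma^{-\nu-1}\min(1,\sigma)^{(k+3)D}.\tag{9}$$
The right-hand side is integrable, and the left-hand side is continuous in $\mathbf y$. By dominated convergence and Scheffé's lemma, $\Pi_0$ is continuous at $\mathbf y^0$ in total variation. So $\Gamma_\kappa(\mathbf y)$ lies to the left of $M-1$ for all $\mathbf y$ near $\mathbf y^0$.

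*The tilted posterior concentrates at the pair.* Let $\mathbf y\to\mathbf y^0$ through vectors with distinct nonzero coordinates. For each such vector, $\int f_{\mathbf y}\,d\beta\le C_{\mathbf y}\sigma^{-\nu-1}\min(1,\sigma)^{\nu D}$. Since $2a<\nu d$, the posteriors $\Pi_a$ and $\Pi_{2a}$ are proper.

The integral of $\sigma^{-D}f_{\mathbf y^0}$ over $\{|\beta-M|\le\sigma\le1\}$ is at least $c\int_0^1\sigma^{\ell-D-1}d\sigma=\infty$. By Fatou's lemma, $\iint\sigma^{-D}f_{\mathbf y}\to\infty$.

On the other hand, for fixed $t\in(0,1/4)$, the integral outside $\{\sigma<t,\ |\beta-M|<t\}$ stays bounded. For $\sigma\ge t$ this follows from (9). For $\sigma<t$ and $|\beta-M|\ge t$, four of the five residuals eventually exceed $t/2$, so the contribution is at most $C_t\int_0^t\sigma^{\ell-1}d\sigma$.

Thus $Q_a$ converges weakly to the point mass at $M$, and $e_a(\mathbf y)\to1$. The vectors considered form an open dense set, so Lemma 3 applies for every $q<1$. □

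### General noise

For $\mathbf u\in\mathbb R^3$ and $j=0,1,2$, set
$$I_j(\mathbf u):=\int t^j\prod_{i=1}^3p(u_i-t)\,dt,\qquad T(\mathbf u):=I_1(\mathbf u)/I_0(\mathbf u).$$
By (R2), these integrals are locally bounded. The function $T$ is Pitman's estimator of location. Suppose three labels $\mathbf u$ share a coefficient of their own and $\sigma=e^\lambda$ is known. Then the integrated likelihood and the posterior mean of that coefficient are
$$h(\lambda):=e^{-2\lambda}I_0(e^{-\lambda}\mathbf u),\qquad m(\lambda):=e^\lambda T(e^{-\lambda}\mathbf u).$$

**Lemma 4.** *If $p$ is regular, then $h$ and $m$ are continuously differentiable. If moreover $p$ is not a centred Gaussian density, then $m'(0)\ne0$ for some $\mathbf u$.*

*Proof.* For $j=0,1$, Fubini's theorem gives
$$\frac{\partial I_j}{\partial u_1}=\int p'(y)\,(u_1-y)^j\,p(u_2-u_1+y)\,p(u_3-u_1+y)\,dy.$$
This is continuous in $\mathbf u$ by (R1), (R2), and dominated convergence. By symmetry, $I_0$, $I_1$, and $T$ are continuously differentiable.

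Suppose that $m'(0)=T(\mathbf u)-\mathbf u\cdot\nabla T(\mathbf u)$ vanishes for all $\mathbf u$. Then $T$ is positively homogeneous of degree 1. Being differentiable at 0, it is linear. It is also symmetric and translation equivariant, so it is the arithmetic mean.

We check that $\xi$ is integrable. Let $\xi'$ be independent of $\xi$, with density proportional to $p^2$. It is integrable by (R2). The identity $T(t,0,0)=t/3$ says that $\xi-\xi'=-3\,\mathbb E(\xi'\mid\xi-\xi')$. So $\xi-\xi'$ is integrable, and hence so is $\xi$.

The fact that $T$ is the mean now reads
$$\mathbb E(\xi_1+\xi_2+\xi_3\mid\xi_2-\xi_1,\ \xi_3-\xi_1)=0.$$
By the theorem of Kagan, Linnik, and Rao [13], IID integrable random variables with this property are centred Gaussian. □

We now repeat such a triple many times, so that small movements of the posterior means add up.

**Theorem 3.** *Let $p$ be regular and not a centred Gaussian density. Fix $\epsilon\in(0,1)$ and $\kappa\ge1$. If $K\le N/2$ and $K/N^{2/3}\to\infty$, then $\bar\epsilon_\kappa(N,K)\to1$.*

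*Proof.* Throughout the proof $N$ is large. Set
$$r:=N^{-1/3},\qquad G:=\lfloor Nr\rfloor,\qquad a:=\min(K/2,\,N^{3/4}),\qquad\omega:=\frac a{Nr}.$$
Then $\omega\to\infty$ and $\omega r\to0$.

The core has $G$ attributes. Each basis vector occurs three times among the training instances, and there are $n:=N-K-2G\ge N/3$ zero instances. The test instance is $G^{-1/2}(1,\dots,1)$. Adding $J:=K-G>a$ singletons gives $N$ examples and $K$ attributes.

Give every triple the labels $\mathbf u$ from Lemma 4. Give the zero instances labels $v_1,\dots,v_n$, to be chosen below. Under $\Pi_a$, the density of $\lambda=\log\sigma$ is proportional to $e^{-a\lambda}g(\lambda)$, where
$$g(\lambda):=\Big(\frac{h(\lambda)}{h(0)}\Big)^GL(\lambda),\qquad L(\lambda):=\prod_{i=1}^n\frac{p_\lambda(v_i)}{p(v_i)}.$$
Since $h$ is positive, continuously differentiable, and at most $Ce^{-2\lambda}$, there is $C_1$ such that
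$$h(\lambda)/h(0)\le e^{C_1|\lambda|}\ \text{ for all }\lambda,\qquad h(\lambda)/h(0)\ge e^{-C_1|\lambda|}\ \text{ for }|\lambda|\le1.\tag{10}$$

*Choice of the labels.* Draw the $v_i$ independently from $p$. We derive three estimates by the usual method for posterior concentration (cf. [11]).

First, let $t\ge r$ be small, and put $\Lambda:=t^{-1}\int_{-2t}^{-t}\log L$. By (R3), $\mathbb E\Lambda\ge-CNt^2$. Also $\mathbb E\Lambda^+\le1$, because $\mathbb EL(\lambda)=1$. Since $Nt^2\ge1$, Markov's inequality gives $\Lambda\ge-CNt^2$ with probability at least $0.9$, for a larger $C$. Now use Jensen's inequality, (10), $G\le Nt$, and $t\ge e^{-Nt^2}$. We find that, for some $C_2$,
$$\int_{-2t}^{-t}g\ge e^{-C_2Nt^2}\quad\text{with probability at least }0.9.\tag{11}$$

Second, let $\mu_0$ be the median of $\log|\xi|$, and let $F$ be the distribution function of $\log|\xi|-\mu_0$. It has a positive continuous density and exponential tails, so
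$$4F(t)(1-F(t))\le e^{-c\min(t^2,|t|)}.$$
Let $E$ be the event that at least half of the $\log|v_i|$ are at most $\mu_0+r$ and at least half are at least $\mu_0-r$. We use Chernoff's bound $\mathbb P(\mathrm{Bin}(n,q)\ge n/2)\le(4q(1-q))^{n/2}$, valid for $q\le1/2$. It shows that $\mathbb P(E)\to1$. Since $\mathbb E(\mathbb I_EL(\lambda))$ is the probability of $E$ for a sample from $p_\lambda$, it also shows that, for some $c_1>0$,
$$\mathbb E(\mathbb I_EL(\lambda))\le e^{-3c_1N\min(\lambda^2,|\lambda|)}\qquad\text{for }|\lambda|\ge2r.$$
Put $C_3:=\max(2,C_1/c_1)$. For $C_3r\le t\le1$ we have $C_1G\le c_1Nt$, so (10) gives
$$\mathbb E\Big(\mathbb I_E\int_{|\lambda|>t}e^{c_1Nt|\lambda|}g(\lambda)\,d\lambda\Big)\le\int_{|\lambda|>t}e^{-c_1Nt|\lambda|}\,d\lambda\le e^{-c_1Nt^2}.\tag{12}$$

Third, combining (12) for $t=C_3r$ with (10) and $\mathbb EL(\lambda)=1$, we get, for some $C_4$,
$$\mathbb E\Big(\mathbb I_E\int g\Big)\le e^{C_4Nr^2}.\tag{13}$$

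Fix $M\ge C_3$ with $c_1M^2>C_2$. Set $t_1:=a/(2C_2N)$ and $t_2:=a/(c_1N)$, both of order $\omega r$. By Markov's inequality and the union bound, we can fix nonzero $v_1,\dots,v_n$ for which all of the following hold:

- the inequality in (11) is true for $t=r$ and for $t=t_1$;
- the integral of $e^{c_1Nt|\lambda|}g$ over $\{|\lambda|>t\}$ is at most $10e^{-c_1Nt^2}$ for $t=Mr$ and for $t=t_2$;
- $\int g\le10e^{C_4Nr^2}$.

Call the resulting vector of core labels $\mathbf y^0$.

*The posterior of the scale.* Without the tilt,
$$\Pi_0(|\lambda|>Mr)\le10\,e^{(C_2-c_1M^2)Nr^2}\to0.\tag{14}$$
With the tilt, the normalizing integral $\int e^{-a\lambda}g$ is at least $e^{at_1-C_2Nt_1^2}=e^{at_1/2}$. The region $\lambda>-t_1/4$ contributes at most $10e^{at_1/4+C_4Nr^2}$ to it. The region $\lambda<-t_2$ contributes at most 10, since $a=c_1Nt_2$. As $at_1=\omega^2Nr^2/(2C_2)$ and $\omega\to\infty$, we conclude that
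$$\Pi_a(-t_2\le\lambda\le-t_1/4)\to1.\tag{15}$$

*The predictive distributions.* Given $\lambda$, under either posterior, the coefficients $\beta_1,\dots,\beta_G$ are IID with mean $m(\lambda)$. Their variance is bounded for $|\lambda|\le1$. So under either posterior
$$\beta'\mathbf x+\sigma\xi-\sqrt G\,m(0)=\sqrt G\,\big(m(\lambda)-m(0)\big)+O_P(1).$$
Note that $r\sqrt G\to1$. By (14), the right-hand side is $O_P(1)$ under $\Pi_0$. Hence $\Gamma_\kappa(\mathbf y^0)$ stays within a bounded distance of $\sqrt G\,m(0)$. By (15) and $m'(0)\ne0$, the absolute value of the right-hand side is at least $c\omega$ with $\Pi_a$-probability tending to 1. Therefore $e_a(\mathbf y^0)\to1$.

*Passing to a set of positive measure.* Fix $N$. By (R2), $p_\lambda(v)\le Ce^{-\gamma|\lambda|}$ locally uniformly in $v\ne0$. Each triple has integrated likelihood at most $Ce^{-2\lambda}$. So, for $\mathbf y$ near $\mathbf y^0$, the unnormalized densities of $\lambda$ under $\Pi_0$, $\Pi_a$, and $\Pi_{2a}$ are bounded by a multiple of $e^{(2a+2G-\gamma n)|\lambda|}$. This function is integrable because $a+G=o(N)$.

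The unnormalized densities are also continuous in $\mathbf y$. By dominated convergence and Scheffé's lemma, the three posteriors are proper and continuous in total variation near $\mathbf y^0$. Hence $e_a$ is continuous at $\mathbf y^0$, and Lemma 3 gives $\bar\epsilon_\kappa(N,K)\ge e_a(\mathbf y^0)\to1$. □

**Remark 1.** The exponent $1/2$ given by Theorem 1(b) cannot be improved for the whole log-concave class. Let $p$ be the $N(\mu,1)$ density with $\mu\ne0$, and suppose $K\le N/2$ and $K/\sqrt N\to\infty$. Take a core with one attribute, $n=N-K+1$ training instances equal to 1, and test instance $\sqrt n$. Take $a=\min(K/2,N^{3/4})$, and normalize the labels so that $\tilde\beta=0$ and $\tilde\sigma=1$.

Then $n/\sigma^2$ is $\chi^2_{n-1}$ under $\Pi_0$ and $\chi^2_{n-1+a}$ under $\Pi_a$. In both cases the predicted label is $-\mu\sqrt n\,\sigma+O_P(1)$. The variable $\sqrt n(1-\sigma)$ is bounded in probability under $\Pi_0$ and tends to infinity under $\Pi_a$. So $e_a\to1$, and Lemma 3 gives $\bar\epsilon(N,K)\to1$.

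## 5. Implications for conditional prediction

Theorems 1 and 3 answer the question of Section 1.

**Corollary 1.** *Let $p$ be regular and $\epsilon\in(0,1)$. The SPIP is free of negatively biased relevant subsets for every design if and only if $p$ is a centred Gaussian density. Otherwise $\sup_{N,K}\bar\epsilon(N,K)=1$.*

**Corollary 2.** *For Laplace noise and $K\le N/2$, we have $\bar\epsilon(N,K)\to\epsilon$ if $K^3/N^2\to0$, and $\bar\epsilon(N,K)\to1$ if $K^3/N^2\to\infty$.*

The choice of equal tails is not the cause of the lower bounds, since they apply to every predictor contained in $\Gamma_\kappa$. For example, let $\epsilon<1/2$, and let $\Gamma$ be an equivariant $\mathcal K_N$-valid interval predictor that is never more than $C$ times as wide as the SPIP. For almost every training set, both intervals have $Q_0$-probability above $1/2$, so they intersect. Hence $\Gamma\subseteq\Gamma_{2C+1}$, and Theorems 2 and 3 hold for $\Gamma$.

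Without such a restriction, recognizable errors can be removed. By (4), it is enough to enlarge the SPIP until it contains a $1-\epsilon$ predictive interval for some proper prior. In general this gives up both equivariance and exact validity.

Finally, our lower bounds are worst-case statements. The designs are chosen for the purpose, and the events are rare; we prove no lower bound on their probability beyond positivity. They do not affect the long-run calibration established in [15]. They concern the meaning of an individual prediction: even when the model is correct, an interval that is exactly valid given the configuration can be recognized, from the training set alone, as almost certain to fail.

## A. Removing randomization

If $\tau$ were an external uniform random number, (7) would be immediate, but $A$ would not be determined by the training set. Here we extract $\tau$ from the configuration, in the spirit of [9]. The configuration has a density on a sphere of dimension $\nu-1\ge1$, so its distribution is atomless, also under $\mathbb P'$.

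**Lemma 5.** *On a probability space, let $Z$ be a random vector with an atomless distribution, let $V\ge0$ satisfy $\mathbb EV^2<\infty$, and let $E$ be an event. For every $\delta>0$ there are a function $\tau$ of $Z$ and a number $t_0>0$ such that*
$$\mathbb P(\tau\le tV)\le t(\mathbb EV+\delta)\quad(t>0),\qquad\mathbb P(\tau\le tV,\ E)\ge t\big(\mathbb E(V\mathbb I_E)-\delta\big)\quad(0<t\le t_0).$$

*Proof.* Put $\Delta:=\delta/2$. Choose a positive integer $k$ such that $M:=k\Delta$ satisfies $2\,\mathbb EV^2/M\le\Delta$. Let $C_i:=\{(i-1)\Delta\le V<i\Delta\}$ for $i=1,\dots,k$. Let $W$ be the vector with components $1$, $V^2$, and all $\mathbb I_{C_i}$ and $\mathbb I_{C_i\cap E}$.

The vector measure $F\mapsto\mathbb E(W\mathbb I_F)$ on $\sigma(Z)$ is finite and atomless. By Lyapunov's convexity theorem, every set in $\sigma(Z)$ can be split into two parts of equal vector measure. Split repeatedly, and let the binary digits of $\tau$ record the successive parts. Then $\tau$ is uniform on $[0,1]$ and $\mathbb E(W\mid\tau)=\mathbb EW$.

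For every $t>0$,
$$\mathbb P(\tau\le tV,\ V<M)\le\sum_{i=1}^kt\,i\Delta\,\mathbb P(C_i)\le t(\mathbb EV+\Delta).$$
On the event $\{\tau\le tV,\ V\ge M\}$ we have $V^2\min(M^{-2},t^2\tau^{-2})\ge1$. Its probability is therefore at most
$$\mathbb EV^2\int_0^\infty\min(M^{-2},t^2u^{-2})\,du=\frac{2t\,\mathbb EV^2}M\le t\Delta.$$
This proves the first inequality. For $t\le t_0:=1/M$,
$$\mathbb P(\tau\le tV,\ E)\ge\sum_{i=1}^kt\,(i-1)\Delta\,\mathbb P(C_i\cap E)\ge t\Big(\mathbb E(V\mathbb I_E)-\Delta-\frac{\mathbb EV^2}M\Big),$$
which proves the second. □
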